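# SHORT SEQUENCES OF SIMPLEX PIVOTS FOR SEMI-DEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We regard a semi-definite program with $m$ independent equality constraints as a linear program with one column for each rank-one matrix, and we count ordinary Simplex pivots. If the program has an optimal solution, then from every feasible basis there is a sequence of $O(\sqrt m)$ pivots, degenerate ones included, that ends at an optimal solution. No strictly feasible point is needed, and the order $\sqrt m$ is best possible. If the value is finite, any prescribed sequence of extreme points with increasing cost can be followed, from a randomly chosen basis of the first point, with at most $\sqrt{2m}$ pivots per point. Under the hypotheses used in Lasserre's asymptotic convergence theorem, this gives a randomized Simplex algorithm, guided by a barrier method, that visits only extreme points, converges geometrically, and does polynomial work per iteration in exact real arithmetic.

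KEYWORDS: Semi-definite programming, simplex algorithm, degeneracy, Hirsch bound

## 1. INTRODUCTION

Lasserre [6] extended the basic notions of Linear Programming (LP) to the problem

$$EP\qquad \sup\{\langle c,x\rangle \mid Bx+z=b,\ x\succeq0,\ z\succeq 0\},$$

where $x$ and $z$ are symmetric matrices of orders $N$ and $M$. His Theorem 4.1 states that a Simplex-like algorithm, which moves between extreme points and solves auxiliary semi-definite programs to find its directions, converges asymptotically. It assumes a finite value and a strictly feasible point, and its proof also uses $c\succ0$. No rate is given. Other Simplex-type methods are described by Pataki [8], Krishnan and Mitchell [4], and Zhadan [16], who proves local convergence. We know of no earlier polynomial bound on the number of pivots needed for a general semi-definite program.

We work with the textbook pivot, applied to the semi-infinite formulation with rank-one columns (cf. [1], [4]): one column of positive reduced cost enters, and the ratio test selects a column to leave. A basis of $EP$ then has $m=M(M+1)/2$ columns. We prove the following.

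- **Finite termination.** If $EP$ is solvable, then from every feasible basis at most $2M+\sqrt{2M}$ pivots lead to an optimal solution (Theorem 4.1, Corollary 4.3). Neither strict feasibility nor non-degeneracy is assumed. Some instances need $M$ pivots.
- **Paths through extreme points.** If $EP$ has finite value, any prescribed sequence of extreme points with increasing cost can be followed from a random basis of its first point, with at most $M$ pivots per point (Theorem 4.2). This bound is sharp.
- **A rate.** If moreover $c\succ0$ and a strictly feasible point is given, a randomized Simplex algorithm that visits only extreme points converges geometrically. An iteration consists of one Newton system, further linear algebra, and at most $M$ pivots (Theorem 4.4).

Our pivots are steered by a target point, as in the work of Kukharenko and Sanità [5] on standard LP (see also [3]). We make no claim about greedy rules such as Dantzig's. The first result is an existence theorem, and the rate in the third is inherited from the barrier method that supplies the targets.

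Knowing the target does not by itself give a short sequence of pivots. For a standard LP with $m$ rows the Hirsch bound $m$ is false [11], as is its monotone version [14], and the known general bounds on monotone paths are quasi-polynomial [17, §3.3]. Here the bound $m$ holds, and even $O(\sqrt m)$ does, because a matrix has a continuum of rank-one decompositions.

## 2. NOTATION AND PRELIMINARIES

We use the following notation.

- $S^n$: the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{trace}(XY)$.
- $S(R)$: the matrices of $S^n$ whose range lies in the subspace $R$.
- $F[w]:=w^TFw=\langle F,ww^T\rangle$.
- $\mathcal A:S^n\to\mathbb R^m$: a surjective linear map. We write $\mathcal F$ for the range of its adjoint.
- $a(w):=\mathcal A(ww^T)$: the *column* of $w\in\mathbb R^n$.

We study the standard form

$$SP\qquad \sup\{\langle C,X\rangle\mid \mathcal AX=b,\ X\succeq0\},$$

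**which is assumed throughout to be consistent with finite value.** Operation counts refer to exact real arithmetic, in which we may also diagonalize a symmetric matrix and draw uniform random numbers. The first lemma is classical [2], [6], [9].

**LEMMA 2.1.** *(a) A feasible $X$ with range $R$ and rank $r$ is an extreme point if and only if $\mathcal A$ is injective on $S(R)$. In that case $r(r+1)/2\le m$.*

*(b) From any feasible $X$ one can compute, in polynomially many operations, an extreme point whose cost is at least that of $X$.*

*Proof.* We have $X\pm tU\succeq0$ for some $t>0$ exactly when $U\in S(R)$. This gives (a).

For (b), suppose $0\ne U\in S(R)$ and $\mathcal AU=0$, with the sign chosen so that $\langle C,U\rangle\ge0$. If $U\succeq0$, finiteness of the value forces $\langle C,U\rangle=0$, and we replace $U$ by $-U$. The largest feasible step along $U$ is now finite. It lowers the rank and does not lower the cost. Repeat this at most $n$ times. □

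We call (b) *purification*. The same proof applies to block-diagonal matrices, hence to $EP$. In particular, a feasible $(x,z)$ is an extreme point of $EP$, or *basic solution*, if and only if $(u,v)\mapsto Bu+v$ is injective on $S(\operatorname{range}x)\times S(\operatorname{range}z)$ [6, Theorem 3.3].

To write $EP$ as $SP$, take $n=N+M$, let $x,z$ be the diagonal blocks of $X$, and put $\mathcal AX=Bx+z$ and $C=\operatorname{diag}(c,0)$. The column of $w=(p,q)$ is then $B(pp^T)+qq^T$.

**LEMMA 2.2.** *Every basic solution $(x,z)$ of $EP$ is the pair of diagonal blocks of an extreme point of $SP$, called its lift, of rank $r=\max(\operatorname{rank}x,\operatorname{rank}z)\le M$.*

*Proof.* Write $x=VV^T$ and $z=WW^T$ with $r$ columns in each factor. Let $U=\binom VW$ and $X=UU^T$. If $\mathcal A(UYU^T)=0$, then $VYV^T=0$ and $WYW^T=0$, since $(x,z)$ is basic. One of $V,W$ has full column rank, so $Y=0$. Thus $X$ is extreme, and $r(r+1)/2\le M(M+1)/2$. □

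## 3. LINEAR PROGRAMMING WITH RANK-ONE COLUMNS

### 3.1. Basis, Reduced Cost and Pivot

A *basis* $\mathcal B$ is a family $v_1,\dots,v_m\in\mathbb R^n$ whose columns are linearly independent. Its *weights* $\xi_i$ solve $\sum_i\xi_ia(v_i)=b$. It is *feasible* if $\xi\ge0$, and it then represents the feasible solution $X_{\mathcal B}=\sum_i\xi_iv_iv_i^T$. The *rows* $F_1,\dots,F_m\in\mathcal F$ of its tableau are defined by

$$\mathcal AY=\sum_i\langle F_i,Y\rangle\,a(v_i),\qquad Y\in S^n. \tag{1}$$

They satisfy $F_i[v_j]=\delta_{ij}$ and form a basis of $\mathcal F$. Hence, for every index set $J$,

$$\operatorname{span}\{F_i: i\in J\}=\{F\in\mathcal F: F[v_i]=0\text{ for all }i\notin J\}. \tag{2}$$

The *reduced cost* is $\pi=C-\sum_iC[v_i]F_i$. We have $\pi[v_i]=0$ for all $i$, and every feasible $X$ satisfies

$$\langle F_i,X\rangle=\xi_i,\qquad \langle\pi,X\rangle=\langle C,X\rangle-\langle C,X_{\mathcal B}\rangle. \tag{3}$$

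A *pivot* at a feasible basis chooses $w$ with $\pi[w]>0$ and substitutes it for a vector $v_l$ that attains

$$\theta=\min\{\xi_i/F_i[w]\ :\ F_i[w]>0\}.$$

The new weights are $\theta$ for $w$ and $\xi_i-\theta F_i[w]$ for the others. The cost increases by $\theta\pi[w]$. The pivot is *degenerate* if $\theta=0$. A positive reduced cost is required in degenerate pivots too.

For a feasible basis put

$$I=\{i:\xi_i>0\},\qquad E=\operatorname{span}\{F_i:i\notin I\},\qquad G_i=F_i/\xi_i\quad(i\in I).$$

By (2), $E$ depends only on the vectors of positive weight. By (1),

$$Y\perp E\iff \mathcal AY\in\operatorname{span}\{a(v_i):i\in I\}. \tag{4}$$

We call $D$ *improving* if $D\succeq0$, $D\perp E$ and $\langle\pi,D\rangle>0$. By (3), every feasible matrix of larger cost than $X_{\mathcal B}$ is improving.

If $D$ is improving, then $\langle F_i,D\rangle>0$ for some $i\in I$. Otherwise $X_{\mathcal B}+t\big(D-\sum_i\langle F_i,D\rangle v_iv_i^T\big)$ would be feasible for all $t\ge0$, with unbounded cost. When $I\neq\emptyset$, define for $Y\in S^n$

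$$\gamma(Y)=\max_{i\in I}\langle G_i,Y\rangle,\qquad T(Y)=\{i\in I:\langle G_i,Y\rangle=\gamma(Y)\}.$$

Thus $\gamma(D)>0$ for improving $D$, and $T(D)$ is the set of ties in the ratio test for $D$.

**Analogy with standard LP.** These are the usual definitions, for a program with infinitely many columns. When the data are diagonal, however, the $a(w)$ are all the nonnegative combinations of the columns of the underlying LP. Our results therefore say nothing about the classical Hirsch problem.

### 3.2. Frames

Let $D\succeq0$ have rank $\rho\ge1$, and write $D=UU^T$ where $U$ has $\rho$ columns. The *unit vectors* of $D$ are the vectors $Uy$ with $\|y\|=1$. A *frame* of $D$ is a family $w_1,\dots,w_\rho$ with $D=\sum_jw_jw_j^T$.

The frames are the column families of the matrices $UQ$ with $Q$ orthogonal, so they carry a uniform (Haar) measure. A uniform frame is obtained by drawing a uniform unit vector $w_1$ of $D$, and then a uniform frame of the rank $\rho-1$ matrix $D-w_1w_1^T$. Note that $\operatorname{trace}(U^TFU)=\langle F,D\rangle$.

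For a subspace $K\subset S^n$ put

$$\dim(K,D):=\dim\{U^TFU:F\in K\}=\frac{\rho(\rho+1)}2-\dim\big(S(\operatorname{range}D)\cap K^\perp\big). \tag{5}$$

We say that $K$ is *ample* for $D$ if $K\perp D$ and $\dim(K,D)\ge\rho-1$.

**LEMMA 3.1.** *Let $K$ be ample for $D$.*

*(a) If $\rho\ge2$, then for almost every unit vector $w$ of $D$, the space $K_w=\{F\in K:F[w]=0\}$ is ample for $D-ww^T$.*

*(b) For almost every frame of $D$, the image of $K$ under $F\mapsto(F[w_1],\dots,F[w_\rho])$ has dimension $\rho-1$.*

*Proof.* (a) Clearly $K_w\perp D-ww^T$. Choose a subspace $K^0$ of dimension $\rho-1$ in $\{U^TFU:F\in K\}$. Call a unit vector $y\in\mathbb R^\rho$ *bad* if the quadratic form of some nonzero $\Phi\in K^0$ vanishes on $y^\perp$.

In that case $\Phi=ys^T+sy^T$ for some $s\neq0$, so $\Phi[u]=2(y^Tu)(s^Tu)$. Hence a given $\Phi$ accounts for at most four bad vectors. The pairs $(\Phi,y)$ of this kind with $\|\Phi\|=1$ form a semi-algebraic set with finite fibres over a sphere of dimension $\rho-2$. The bad vectors therefore form a set of dimension at most $\rho-2$, which is null in the unit sphere of $\mathbb R^\rho$.

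If $y$ is not bad, restriction to $y^\perp$ is injective on $\{\Phi\in K^0:\Phi[y]=0\}$, a space of dimension at least $\rho-2$. Since $D-ww^T=U(\mathrm{Id}-yy^T)U^T$ for $w=Uy$, this proves (a).

(b) The image lies in the hyperplane where the coordinates sum to zero. This settles the case $\rho=1$. If $\rho\ge2$, then for almost every $w_1$ some $F\in K$ has $F[w_1]\ne0$, and $K_{w_1}$ is ample for $D-w_1w_1^T$. Induction and Fubini's theorem complete the proof. □

The next fact is a special case of Yuan's lemma on two quadratic forms [15]. We include a constructive proof.

**LEMMA 3.2.** *Let $P,\Phi\in S^\rho$ satisfy $\operatorname{trace}P>0$, $\operatorname{trace}\Phi=0$ and $\Phi\ne0$. Then $P[y]>0$ and $\Phi[y]>0$ for some $y$.*

*Proof.* Let $f_1,\dots,f_\rho$ be orthonormal eigenvectors of $\Phi$, where $f_1$ has eigenvalue $\lambda>0$. Form $u=f_1\pm f_2\pm\dots\pm f_\rho$, choosing the signs in turn so that each new cross term in $P[u]$ is nonnegative. Then $P[u]\ge\operatorname{trace}P>0$ and $\Phi[u]=0$. As $\Phi[u+tf_1]=\lambda(2t+t^2)$, we may take $y=u+tf_1$ with $t>0$ small. □

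### 3.3. Following an Improving Matrix

We now split an improving matrix into columns that can enter one at a time. Extracting rank-one terms under sign conditions goes back to Sturm and Zhang [13], and guiding degenerate pivots by an improving direction is the idea of [5]. What we need in addition is that no inserted vector is expelled and that the final step is the prescribed one.

**PROPOSITION 3.3.** *Let $D$ be improving, of rank $\rho$, and let $E$ be ample for $D$. Then there are $\rho$ pivots, of which only the last is non-degenerate, after which the vectors of positive weight are exactly*

- *a frame $w_1,\dots,w_\rho$ of $D$, each vector having weight $1/\gamma(D)$, and*
- *the $v_i$ with $i\in I\setminus T(D)$.*

*These pivots can be found with probability one in polynomially many operations, in such a way that the law of the frame is absolutely continuous with respect to the uniform measure.*

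*Proof.* Call the vectors $v_i$ with $i\notin I$ *spare*. We show by induction on $k\le\rho-1$ that $k$ degenerate pivots can replace $k$ spare vectors by $w_1,\dots,w_k$ so that

- $D_k=D-\sum_{j\le k}w_jw_j^T$ is positive semi-definite of rank $\rho-k$, and
- $E_k=\{F\in E:F[w_1]=\dots=F[w_k]=0\}$ is ample for $D_k$.

This holds for $k=0$. Suppose it holds for $k$. By (2), $E_k$ is spanned by the current rows of the remaining spare vectors.

Let $\pi_k$ be the current reduced cost. The difference $\pi_k-\pi$ belongs to $\mathcal F$ and vanishes at the $v_i$ with $i\in I$, so it belongs to $E$. Also $\pi_k[w_j]=0$ for $j\le k$. Therefore

$$\langle\pi_k,D_k\rangle=\langle\pi_k,D\rangle=\langle\pi,D\rangle>0. \tag{6}$$

If $k\le\rho-2$, then $\dim(E_k,D_k)\ge1$. So the current row $F$ of some spare vector is nonzero as a form on the range of $D_k$, while $\langle F,D_k\rangle=0$. By (6) and Lemma 3.2, the unit vectors $w$ of $D_k$ with $\pi_k[w]>0$ and $F[w]>0$ form a nonempty open set. By Lemma 3.1(a), for almost every $w$ in this set, $(E_k)_w$ is ample for $D_k-ww^T$. Let $w_{k+1}$ be such a vector. The spare vector with row $F$ has ratio $0$, so it may leave when $w_{k+1}$ enters. This completes the induction.

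Now $D_{\rho-1}=w_\rho w_\rho^T$ for some $w_\rho$, which has positive reduced cost by (6). Since $D\perp E$, equation (1) for the initial basis gives

$$a(w_\rho)=\sum_{i\in I}\langle F_i,D\rangle\,a(v_i)-\sum_{j<\rho}a(w_j).$$

This is the expansion of $a(w_\rho)$ in the current basis. The ratio test yields $\theta=1/\gamma(D)$. Every $w_j$ receives weight $\theta$, and $v_i$ receives weight $\xi_i(1-\theta\langle G_i,D\rangle)$ for $i\in I$, as claimed.

For the last assertion, compute $y$ as in Lemma 3.2. The norms of the two forms give an explicit ball around $y$ on which both stay positive. Draw a uniform point of this ball and normalize it to obtain $w_{k+1}$. Give $w_\rho$ a random sign. Each vector then has a density conditionally on the preceding ones. So the exceptional null sets are avoided almost surely, and the law of the frame is absolutely continuous. □

### 3.4. Creating Degeneracy

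Proposition 3.3 needs enough zero weights. These are produced by ties in the ratio test, and we now show that the rank of an improving matrix can be lowered while many ties are kept.

Fix an extreme point $\bar X$, of rank $r$ and range $R$, whose cost exceeds that of $X_{\mathcal B}$. Put

$$L=S(R)\cap E^\perp,\qquad e=\dim(E,\bar X)=r(r+1)/2-\dim L.$$

For $Y\in L$, let $\tau(Y)$ be the dimension of the span of the functionals $\langle G_i,\cdot\rangle$, $i\in T(Y)$, restricted to $L$.

**LEMMA 3.4.** *Let $D\in L$ be improving. Put $L_D=S(\operatorname{range}D)\cap E^\perp$ and $d=\dim L_D-1$. If $d\ge1$, there is an improving $D'\in L$ with $\operatorname{rank}D'<\operatorname{rank}D$ and $\tau(D')\ge\min(\tau(D),d)$.*

*Proof.* Put $t=\min(\tau(D),d)$ and $H=\{h\in L_D:\operatorname{trace}h=0\}$, so that $\dim H=d$. Consider

$$\Sigma=\{Y\in D+H:\ Y\succeq0,\ \tau(Y)\ge t\}.$$

This set contains $D$ and is bounded. It is closed, because $T(Y')\subset T(Y)$ for all $Y'$ near $Y$. Let $Y$ be an extreme point of $\operatorname{conv}\Sigma$ that maximizes $\langle\pi,\cdot\rangle$. Then $Y\in\Sigma$ and $Y$ is improving. It suffices to show that $\operatorname{rank}Y<\operatorname{rank}D$.

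Suppose the ranks are equal. For $i\in T(Y)$, let $g_i$ be the restriction of $\langle G_i,\cdot\rangle$ to $H$. For each $h\in H$ and all small $\epsilon>0$, we have $Y+\epsilon h\succeq0$, and $T(Y+\epsilon h)$ consists of the $i\in T(Y)$ that maximize $g_i(h)$. Let $\Gamma$ be the convex hull of the $g_i$ in the dual of $H$.

If $\Gamma$ has empty interior, all the $g_i$ agree at some $h\ne0$. Then $Y\pm\epsilon h\in\Sigma$, which contradicts the extremality of $Y$.

Otherwise $\Gamma$ is a $d$-dimensional polytope. Let $h\in H$ be the outer normal of a facet. This facet contains $d$ affinely independent points $g_i$. The corresponding functionals $\langle G_i,\cdot\rangle$ all take the value $\gamma(Y)>0$ at $Y$, so they are linearly independent on $\mathbb RY\oplus H\subset L$. Hence $\tau(Y+\epsilon h)\ge d$ and $Y+\epsilon h\in\Sigma$. The origin is a convex combination of the outer facet normals of a polytope. So $Y$ is a convex combination of other points of $\Sigma$, again a contradiction. □

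**PROPOSITION 3.5.** *If $e\le r-2$, then for some $\rho$ with*

$$1\le\rho\le r-1,\qquad \rho<2+\sqrt{2r},$$

*there are $\rho$ pivots, only one of them non-degenerate, that increase $\dim(E,\bar X)$ by at least $\rho$.*

*Proof.* Let $\mathcal D$ be the set of improving $D\in L$ with $\tau(D)\ge2\operatorname{rank}D$. We use twice the inequality $(k-2)(k-3)\ge0$, valid for all integers $k$.

*i) $\mathcal D$ is not empty.* By (3), $\bar X$ is improving and $T(\bar X)=I$. If $Y\in L$ is orthogonal to all the $G_i$, then $\mathcal AY=0$ by (1), so $Y=0$ by Lemma 2.1(a). Thus $\tau(\bar X)=\dim L$. Moreover

$$\dim L-1\ \ge\ r(r-1)/2+1\ \ge\ 2(r-1).$$

Lemma 3.4, applied to $\bar X$, therefore gives a member of $\mathcal D$.

*ii) A member of least rank can be followed.* Let $D\in\mathcal D$ have minimal rank $\rho$. Then $1\le\rho\le r-1$ by i). If $\rho=1$, then $E$ is ample for $D$. If $\rho\ge2$, then $\dim L_D\le2\rho-2$, since otherwise Lemma 3.4 would give a member of $\mathcal D$ of smaller rank. By (5),

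$$\dim(E,D)\ \ge\ (\rho-1)(\rho-2)/2+1\ \ge\ \rho-1,$$

so $E$ is again ample for $D$. As $\dim(E,D)\le e\le r-2$, the same estimate gives $(\rho-2)^2<2r$.

*iii) The gain.* Apply Proposition 3.3 to $D$, and let $E'$ be the new space $E$. Put $\tilde E=E+\operatorname{span}\{F_i:i\in T(D)\}$. The restrictions to $S(R)$ of the functionals in $E$ form the annihilator of $L$, so $\dim(\tilde E,\bar X)=e+\tau(D)$. By (2),

$$E'=\{F\in\tilde E:F[w_1]=\dots=F[w_\rho]=0\}.$$

Since $w_j\in R$, these $\rho$ conditions involve only the restriction of $F$ to $S(R)$. Hence $\dim(E',\bar X)\ge e+\tau(D)-\rho\ge e+\rho$. □

## 4. THE SIMPLEX ALGORITHM

### 4.1. Finite Termination

**THEOREM 4.1.** *Let $SP$ have finite value, and let $\bar X$ be an extreme point of rank $r$. From every feasible basis there is a sequence of at most*

$$\min\{m,\ 2r+\sqrt{2r}\}$$

*pivots, at most $r$ of them non-degenerate, that ends at a basis of cost at least $\langle C,\bar X\rangle$. In particular, if $SP$ is solvable, an optimal solution can be reached from every feasible basis in at most $2\sqrt{2m}+(8m)^{1/4}$ pivots.*

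*Proof.* If $r=0$, then $b=0$ and $X_{\mathcal B}=0=\bar X$. So let $r\ge1$. We stop as soon as the cost reaches $\langle C,\bar X\rangle$. Until then, $\bar X$ is improving.

As long as $e=\dim(E,\bar X)\le r-2$, apply Proposition 3.5, and call each application a *phase*. Once $e\ge r-1$, the space $E$ is ample for $\bar X$, and we apply Proposition 3.3 with $D=\bar X$. Since $\gamma(\bar X)=1$ and $T(\bar X)=I$, these last $r$ pivots end exactly at $\bar X$.

If there is no phase, at most $r\le m$ pivots are made. Otherwise $r\ge2$. Each phase raises $e$ by at least its number of pivots, and $e\le r-2$ when the last phase starts. So there are at most $r-1$ phases, and those before the last use at most $r-2$ pivots in all. The total is at most $(r-2)+\rho+r$, where $\rho$ is the length of the last phase. This is less than $2r+\sqrt{2r}$. It is also at most $3r-3\le r(r+1)/2\le m$. Each phase, and the final stage, contains one non-degenerate pivot.

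If $SP$ is solvable, Lemma 2.1 provides an optimal extreme point, and its rank is at most $\sqrt{2m}$. □

*Remark 4.1:* The intermediate solutions in Theorem 4.1 need not be extreme points of $SP$, and we do not claim that the matrix in Lemma 3.4 can be found in polynomial time. Both restrictions disappear in Theorem 4.2. Also, the final basis represents an optimal solution but need not satisfy $\pi\preceq0$. Such a basis would give an optimal dual solution, and there may be none.

### 4.2. Moving Between Extreme Points

The vectors of a frame of an extreme point $X$ have independent columns, by Lemma 2.1(a). Adding vectors of weight zero, for instance coordinate vectors and sums of two of them, completes the frame to a feasible basis that represents $X$. A *random basis* of $X$ is any such completion of a uniformly drawn frame.

**THEOREM 4.2.** *Let $SP$ have finite value. Let $X^0,X^1,\dots$ be a finite or infinite sequence of extreme points with strictly increasing costs, fixed in advance. Start from a random basis of $X^0$. With probability one, Proposition 3.3 applies with $D=X^1,X^2,\dots$ in turn. It leads from $X^{k-1}$ to $X^k$ in exactly $\operatorname{rank}X^k\le\sqrt{2m}$ pivots, computed in polynomially many operations, and no other solution is visited.*

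*Proof.* We may assume $b\ne0$, since otherwise $0$ is the only extreme point. Let $X=X^{k-1}$ and $X'=X^k$ have ranks $r,r'\ge1$ and ranges $R,R'$. Suppose that the vectors of positive weight form a frame $u_1,\dots,u_r$ of $X$ whose law is absolutely continuous. This is true for $k=1$. Put $V'=\mathcal A\,S(R')$ and

$$\delta=\dim\big(V'\cap\operatorname{span}\{a(u_1),\dots,a(u_r)\}\big).$$

We claim that $\delta\le r'$ almost surely. This is clear if $r\le r'$, so let $r>r'$. Consider $K=\{\mathcal A^*y:y\perp V'\}$. We have $K\perp X$, because $\mathcal AX=b\in V'$. Since $\mathcal A$ is injective on $S(R)$,

$$\dim\big(S(R)\cap K^\perp\big)\le\dim V'=r'(r'+1)/2\le r(r-1)/2.$$

By (5), $K$ is ample for $X$. Now $\sum_j\lambda_ja(u_j)\in V'$ if and only if $\sum_j\lambda_jF[u_j]=0$ for all $F\in K$. By Lemma 3.1(b), these $\lambda$ almost surely form a line. So $\delta=1$, and the claim is proved.

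By (4) and the injectivity of $\mathcal A$ on $S(R')$, we have $\dim(S(R')\cap E^\perp)=\delta$. Hence $\dim(E,X')\ge r'(r'-1)/2\ge r'-1$. So $X'$ is improving and $E$ is ample for it.

As $\gamma(X')=1$ and $T(X')=I$, Proposition 3.3 ends at a basis whose vectors of positive weight form a frame of $X'$, again with an absolutely continuous law. We conclude by induction, since a countable union of null events is null. □

**COROLLARY 4.3.** *Let $EP$ be consistent with finite value.*

*(a) If $EP$ is solvable, at most $2M+\sqrt{2M}$ pivots lead from any feasible basis to an optimal solution. From a random basis of the lift of any basic solution, $M$ pivots almost surely suffice.*

*(b) If $EP$ is not solvable, then from every basic solution there is a sequence of pivots that visits only basic solutions and whose costs converge to the value of $EP$.*

*(c) For every $M$ there is a strictly feasible instance with $c\succ0$ in which at least $M$ pivots are needed from some basic solution, for every frame of its lift and a suitable completion.*

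*Proof.* For (a), purify an optimal solution, lift it by Lemma 2.2, and apply Theorem 4.1 or 4.2.

For (b), purify a maximizing sequence, extract a subsequence whose costs increase strictly and exceed the initial cost, lift it, and apply Theorem 4.2.

For (c), take $N=M$, $Bx=x$ and $b=c=\mathrm{Id}$. Every frame of the lift of $(0,\mathrm{Id})$ consists of vectors $(0,q)$, and it can be completed by vectors of the same form. The only optimal solution has $x=\mathrm{Id}$. A basis representing it contains at least $M$ vectors $(p,q)$ with $p\ne0$, and a pivot brings in only one vector. □

### 4.3. Convergence of an Explicit Algorithm

Assume now, as in the proof of [6, Theorem 4.1], that $EP$ has finite value, that $c\succ0$, and that $x_0\succ0$ with $Bx_0\prec b$ is given. The feasible set $\Omega$ is then compact, because $\operatorname{trace}x$ is bounded on it. Let $g^*$ and $g_*$ be the largest and smallest costs on $\Omega$. Put $y^0=(x_0,b-Bx_0)$, $\nu=N+M$, and

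$$\sigma=\max\{s\ge0:\ y^0+s(y^0-y)\in\Omega\ \text{ for all }y\in\Omega\}>0.$$

We use the barrier method of Nesterov and Nemirovskii [7], in the form of [10, Theorem 2.4.1], with the barrier $-\log\det x-\log\det z$. Started at $y^0$, it produces points $y^1,y^2,\dots\in\Omega$, each from one Newton system. There is an absolute constant $\kappa$ such that, for $0<\epsilon<1$, the cost of $y^k$ is at least $g^*-\epsilon(g^*-g_*)$ whenever

$$k\ \ge\ \kappa\sqrt\nu\,\log\frac{\nu}{\epsilon\sigma}. \tag{7}$$

Take any basic solution, for instance one obtained by purifying $y^0$.

**Step 0.** Draw a random basis of its lift. Set $k:=0$.

**Step 1.** Set $k:=k+1$ and compute $y^k$. If its cost does not exceed that of the current basis, repeat Step 1.

**Step 2.** Purify $y^k$ to a basic solution of $EP$, and let $D$ be its lift.

**Step 3.** Perform the pivots of Proposition 3.3 for $D$. Go to Step 1.

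**THEOREM 4.4.** *Under the above assumptions, the following hold with probability one.*

*(a) Every basis visited represents a basic solution of $EP$, and the cost never decreases.*

*(b) Each iteration $k$ uses at most $M$ pivots and a number of operations polynomial in $N+M$.*

*(c) After any iteration $k$ satisfying (7), the current basic solution has cost at least $g^*-\epsilon(g^*-g_*)$. In particular, every accumulation point of the iterates is optimal.*

*If Steps 2 and 3 are carried out only once, at an iteration satisfying (7), the same accuracy is reached with at most $M$ pivots in total.*

*Proof.* The matrices $D$ of Step 2 are extreme points of rank at most $M$, by Lemma 2.2. Their costs increase strictly, by Step 1 and Lemma 2.1(b). They are determined by the initial basic solution and the points $y^k$, so they do not depend on the random choices. Theorem 4.2 now gives (a) and (b). After iteration $k$ the current cost is at least that of $y^k$, which gives (c). The last assertion is Theorem 4.2 for a sequence of at most two points. □

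## 5. CONCLUSION

A solvable semi-definite program may have a continuum of extreme points, yet an optimal solution is always within $O(\sqrt m)$ Simplex pivots of any feasible basis. For $EP$, the worst case lies between $M$ and $2M+\sqrt{2M}$ pivots. We leave open the exact value, the polynomial-time construction of such a sequence from an arbitrary feasible basis, and the existence of an efficient pivot rule that uses no target.

## APPENDIX

We illustrate Theorem 4.1 with $N=M=2$. Consider

$$\max\{\operatorname{trace}x\mid x+z=b,\ x,z\succeq0\},\qquad b=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

The optimum is $(x,z)=(b,0)$, with value $4$ and rank $r=2$. Start from the basis $v_i=(0,q_i)$ with $q_1=(1,0)$, $q_2=(0,1)$ and $q_3=(1,1)$. All three weights equal $1$, so $E=\{0\}$. At $w=(p,0)$, the rows take the values $p_1^2-p_1p_2$, $p_2^2-p_1p_2$ and $p_1p_2$, and $\pi[w]=\|p\|^2$.

**1. Creating a tie.** Let $w_0$ enter, with $p=(1,-1)$. The rows take the values $2,2,-1$, so $v_1$ and $v_2$ tie at $\theta=1/2$. Let $v_1$ leave. The vectors $w_0,v_2,v_3$ now have weights $1/2,\,0,\,3/2$, and the cost is $1$. At $(p,0)$, the row of the spare vector $v_2$ is $p_2^2-p_1^2$, so $e=1=r-1$. The reduced cost is $p_2^2+p_1p_2$.

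**2. A degenerate pivot.** The vectors $p'=(0,\sqrt{3/2})$ and $p''=(\sqrt2,1/\sqrt2)$ form a frame of $b$. At $w_1=(p',0)$, both the spare row and the reduced cost equal $3/2$. So $w_1$ replaces $v_2$, with $\theta=0$.

**3. The last pivot.** The vector $w_2=(p'',0)$ has reduced cost $3$, and

$$a(w_2)=\tfrac12a(w_0)+\tfrac32a(v_3)-a(w_1).$$

The ratio test gives $\theta=1$. The weights of $w_0$ and $v_3$ vanish together, those of $w_1$ and $w_2$ become $1$, and we arrive at $(x,z)=(b,0)$.
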